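\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newcommand{\set}[1]{\mathcal{#1}}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Matching Rate-Loss Bounds for Polynomial Regression with Side Information and Log-Concave Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies polynomial regression from responses compressed at rate $R$, with the covariates available only at the decoder. For Gaussian noise, Wei, Mary and Dupraz showed that every positive rate brings the generalization error to its minimum. We extend this theorem to all log-concave noise distributions and determine the optimal speed of convergence, up to factors that do not depend on the noise. The converse covers all block codes, under a mild condition on the covariates and on the range of the coefficients. For uniform or exponential noise, the minimax excess error from $n$ samples is of order $(\log n/(nR))^2$, against $n^{-2}$ without compression. In general, a fixed rate preserves the uncompressed speed if and only if the noise has finite Fisher information.
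\end{abstract}

\begin{IEEEkeywords}
Source coding, side information, non-regular regression, generalization error, minimax converse
\end{IEEEkeywords}

\section{Introduction}
In many communication systems, the receiver needs a model of the data more than the data themselves. In a basic instance, a response $X$ is compressed, and a decoder that observes a covariate $Y$ learns to predict $X$ from $Y$. The question is how much statistical accuracy survives the compression.

Raginsky~\cite{raginsky} bounded the generalization error in this setup by means of a conditional distortion-rate function. Wei, Mary and Dupraz~\cite[Theorem 1]{wei} then showed that, for polynomial regression in Gaussian noise, the minimum error is asymptotically achievable at every positive rate. Their scheme applies least squares to the output of a Gaussian test channel, and they leave the converse open. Further achievable regions, including non-parametric ones, appear in~\cite{wei2}. Parameter estimation with remote data has a longer history~\cite{zhang,ahlswede,han}, and sharp results are known for Gaussian and binary correlations~\cite{hadar,hlps}.

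The error of least squares decays no faster than $1/n$. Without compression, much faster convergence is possible when the noise density has a jump or a steep edge~\cite{ih,smith}. The relevant quantity is then the Hellinger distance between translates of the noise~\cite{lecam,donoho}; see also~\cite{gupta} for finite-sample bounds based on smoothing. Under rate constraints, the closest work is the non-regular CEO problem~\cite{vempaty}, where the distortion decays as the inverse square of the sum rate. Side information creates a different difficulty. The informative samples are those whose noise falls near an edge, and an encoder that does not see $Y$ cannot recognize them.

This paper quantifies the resulting loss for every log-concave noise distribution. We show that it is order-optimal to choose one resolution, to describe as many samples as the rate allows at that resolution, and to discard the others. The achievability bound contains the conclusion of~\cite[Theorem 1]{wei}. The main contribution is the converse, which shows that no block code does better by more than a constant factor.

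Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:bounds} states the bounds and gives the coding scheme. Section~\ref{sec:converse} proves the converse, and Section~\ref{sec:examples} evaluates the bounds for common noise distributions.

\section{Problem statement}\label{sec:problem}

\subsection{Notation}
Vectors are in bold, and $X_i^j=(X_i,\dots,X_j)$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2$ norm of a random variable. The logarithm $\log$ and all mutual informations are in base $2$. The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise. The symbol $\asymp$ means equality up to constant factors.

\subsection{Source definitions}
Let $k\ge2$, $\vec y^\star=[1,y,\dots,y^{k-1}]^T$ and $p_{\vec\beta}(y)=\vec\beta^T\vec y^\star$. The sources satisfy
\begin{equation}\label{eq:model}
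X=p_{\vec\beta}(Y)+N,\qquad |\vec\beta|\le A\sigma .
\end{equation}
The noise $N$ is independent of $Y$, with mean $0$ and variance $\sigma^2$, and $N/\sigma$ has a log-concave density $f$. The support of $P_Y$ has at least $k$ points, and $\E[Y^{2k-2}]<\infty$. The range $A$ may depend on the blocklength $n$, subject to $2\le A\le2^{\sqrt n}$. The terminals know $f$, $\sigma$ and $A$. Our scheme does not use $P_Y$, while our converse holds even if $P_Y$ is known.

For the converse only, the signal must be able to hide the noise from the encoder. Either of the following conditions is sufficient.
\begin{itemize}
\item[(C1)] $Y$ has a density of bounded variation, and $A\ge(\log n)^3$.
\item[(C2)] $Y$ has a density whose natural logarithm is $\kappa$-Lipschitz on $\mathbb R$, $|N|\le(\ell_0-1)\sigma$ for some $\ell_0$, and $A\ge6\kappa\ell_0$.
\end{itemize}
Condition (C1) covers uniform and Gaussian covariates. Condition (C2) covers Laplace and logistic covariates, with a range that does not grow with $n$.

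\subsection{Polynomial regression}
The training data $(\vec X,\vec Y)$ consist of $n$ independent copies of $(X,Y)$. The generalization error $G$ of an estimate $\hat{\vec\beta}$ is its mean squared prediction error on a fresh pair, given the training phase. By~\eqref{eq:model},
\begin{equation}\label{eq:G}
G=\sigma^2+\int(p_{\hat{\vec\beta}}-p_{\vec\beta})^2\,dP_Y ,
\end{equation}
so the minimum expected loss is $\sigma^2$.

\subsection{Coding scheme}
\begin{definition}
An $(n,R)$ code consists of an encoder that maps $\vec X$ to a message $M$ with at most $2^{nR}$ values, and a decoder that maps $(M,\vec Y)$ to $\hat{\vec\beta}$. Both may use shared randomness independent of the data.
\end{definition}

\begin{definition}
The minimax excess loss is
\[
\delta(n,R)=\inf_{(n,R)\text{ codes}}\ \sup_{|\vec\beta|\le A\sigma}\ \E[G]-\sigma^2 .
\]
For $R=\infty$, the decoder observes $\vec X$.
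\end{definition}

\section{Bounds on the Rate-Loss function}\label{sec:bounds}

\subsection{Rate-loss region}
The noise enters the bounds through
\[
h(s)=\int\Big(\sqrt{f(z-s)}-\sqrt{f(z)}\Big)^2dz .
\]
For a resolution $0<s\le1$, let
\[
n_s=n\min\Big\{1,\frac{R}{\log(2/s)}\Big\},\qquad g(s)=n_s\,h(s).
\]
Up to a constant factor, $n_s$ is the number of samples that can be described at resolution $s\sigma$. Define
\begin{equation}\label{eq:Delta}
\Delta(n,R)=\min\Big\{\frac{s^2}{g(s)}:\ 0<s\le1,\ g(s)\ge1\Big\},
\end{equation}
and write $\bar R=\min\{1,R\}$.

\begin{theorem}\label{thm:main}
For every $R_0>0$ there is $n_0=n_0(k,P_Y,R_0)$ such that the following holds for all $n\ge n_0$, all $R\in[R_0,\infty]$ and all log-concave $f$.
\begin{enumerate}
\item With $C$ depending only on $k$ and $P_Y$,
\begin{equation}\label{eq:upper}
\delta(n,R)\le C\sigma^2\Delta(n,R).
\end{equation}
\item Under (C1) or (C2), with an absolute constant $c>0$,
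\begin{equation}\label{eq:lower}
\delta(n,R)\ge c\,\bar R^2\sigma^2\Delta(n,R).
\end{equation}
Along any sequence with $n\Delta(n,R)\to0$, the factor $\bar R^2$ can be omitted for all large $n$.
\end{enumerate}
\end{theorem}

Thus $\delta\asymp\sigma^2\Delta$ under (C1) or (C2), uniformly over the noise and over $R\ge R_0$. We show below that $\Delta\le5/(n\bar R)$. With $A=n$, every fixed $\vec\beta$ is eventually in the range, so~\eqref{eq:upper} gives $\E[G]\to\sigma^2$ for every $\vec\beta$ and every $R>0$. For Gaussian noise, this is the conclusion of~\cite[Theorem 1]{wei}.

By scaling, we take $\sigma=1$ in all proofs. We use two known facts.

\begin{proposition}[\cite{prekopa}]\label{prop:prekopa}
Marginals of log-concave functions are log-concave. In particular, so are convolutions of log-concave densities.
\end{proposition}

\begin{proposition}[{\cite[Section 5]{lv}}]\label{prop:lv}
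There is an absolute constant $a\in(0,1)$ such that, if $N$ has mean $0$, variance $1$ and a log-concave density $f$, then $f\le1$ on $\mathbb R$, $f\ge a$ on $[-a,a]$, and $\Prob[|N|>t]\le e^{1-t}$ for all $t>0$.
\end{proposition}

\begin{lemma}\label{lem:h}
For any log-concave density, $h$ is continuous, even, and nondecreasing on $[0,\infty)$. The function $b=-\ln(1-h/2)$ is convex, and $h(qs)\le q^2h(s)$ for integers $q$. If the mean is $0$ and the variance is $1$, then $h(1)\ge1/5$ and, for $s,\lambda\in[0,1]$,
\begin{gather}
h(s)\le\int|f(z-s)-f(z)|\,dz\le2s,\label{eq:tv}\\
h(\lambda s)\le2\lambda h(s).\label{eq:growth}
\end{gather}
\end{lemma}
\begin{IEEEproof}
The function $e^{-b(s)}=\int\sqrt{f(z)f(z-s)}\,dz$ is even, equals $1$ at $0$, and is log-concave by Proposition~\ref{prop:prekopa}. This gives convexity and monotonicity. Continuity of translations in $L^2$ and the triangle inequality give the other general claims.

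A unimodal density bounded by $1$ has total variation at most $2$, which proves~\eqref{eq:tv}. The Cauchy--Schwarz inequality applied to $1=\int(z-\frac12)(f(z-1)-f(z))dz$ gives $1\le5h(1)$. If $h(s)\le1$, then $b(s)\le h(s)$, so $h(\lambda s)\le2b(\lambda s)\le2\lambda h(s)$. If $h(s)>1$, then~\eqref{eq:growth} follows from~\eqref{eq:tv}.
\end{IEEEproof}

By Lemma~\ref{lem:h}, $s=1$ is feasible in~\eqref{eq:Delta} once $n\bar R\ge5$, and every feasible $s$ is at least $1/(2n)$. Hence the minimum exists, and
\begin{equation}\label{eq:range}
\frac1{4n^2}\le\Delta(n,R)\le\frac5{n\bar R}\le1 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}: Achievability scheme}
In this subsection, constants may depend on $k$ and $P_Y$. Since $\Delta(n,R)$ is constant for $R\ge\log(4n)$, we may assume $R<\infty$. Let $s$ attain~\eqref{eq:Delta}. The scheme uses the first $m=\lfloor n_s/(C_1+2)\rfloor$ samples, where the integer $C_1=C_1(k)$ is fixed below. For given $R_0$, the number $m$ is at least of order $n/\log n$, so $A\le2^m$ for large $n$.

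The encoder combines random binning~\cite{sw} with subtractive dithering~\cite{ziv}. It sends a uniformly random hash of $(\lfloor X_i\rfloor)_{i\le m}$ on $C_1m$ bits. It also sends
\[
J_i=\big\lfloor(X_i-\lfloor X_i\rfloor)/s+D_i\big\rfloor,\qquad i\le m,
\]
where the shared variables $D_i$ are independent and uniform on $[0,1)$. Each $J_i$ takes at most $(2/s)^2$ values. The logarithm of the number of messages is thus at most $(C_1+2)m\log(2/s)\le nR$.

The decoder looks for the integer parts in the list
\[
\set L=\Big\{\vec z\in\mathbb Z^m:\min_{|\vec\alpha|\le A}\sum_{i\le m}|z_i-p_{\vec\alpha}(Y_i)|\le C_0m\Big\}.
\]
By Proposition~\ref{prop:lv} and a Chernoff bound, there is an absolute integer $C_0$ for which the true vector lies in $\set L$ with probability at least $1-2^{-m}$. By Markov's inequality, $\max_{i\le m}|\vec Y_i^\star|\le2^m$ with probability at least $1-Cm4^{-m}$.

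On the latter event, take a $2^{-m}$-net of the ball of radius $A$, with at most $(3\cdot4^m)^k$ points. Each element of $\set L$ is within $\ell^1$ distance $(C_0+2)m$ of $(\lfloor p_{\vec\alpha}(Y_i)\rfloor)_{i\le m}$ for some net point $\vec\alpha$. Such an $\ell^1$ ball has at most $2^{(C_0+4)m}$ integer points. Hence $|\set L|\le2^{(C_1-1)m}$ for a suitable $C_1$, and the hash identifies the integer parts except with probability $C2^{-m}$.

When this step succeeds, the decoder knows
\[
\lfloor X_i\rfloor+s(J_i-D_i+\tfrac12)=X_i+sV_i ,
\]
where the $V_i$ are independent, uniform on $[-\frac12,\frac12]$, and independent of the data. The next lemma shows that the dither preserves enough information.

\begin{lemma}\label{lem:dither}
Let $\bar h$ be the function $h$ associated with $N+sV$. Then $\bar h(\sqrt\Delta)\ge1/(18n_s)$.
\end{lemma}
\begin{IEEEproof}
Consider testing $q$ independent copies of $N$ against $q$ copies of $N+s$. The likelihood ratio is monotone, so an optimal test can be chosen nondecreasing in each coordinate. Moreover,
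\[
N+sV-\tfrac s2\le N,\qquad N+sV+2s-\tfrac s2\ge N+s .
\]
After a shift by $s/2$, the same test therefore separates $N+sV$ from $N+sV+2s$ with no larger errors.

For two distributions with Hellinger affinity $u$, the least sum of the two error probabilities lies between $u^2/2$ and $u$. Hence $\frac12(1-\bar h(2s)/2)^{2q}\le(1-h(s)/2)^q$. Letting $q\to\infty$ gives $\bar h(2s)\ge h(s)/2$. Since $\sqrt\Delta\le s$, Lemma~\ref{lem:h} with the integer $\lceil2s/\sqrt\Delta\rceil\le3s/\sqrt\Delta$ gives
\[
\bar h(\sqrt\Delta)\ge\frac{\Delta h(s)}{18s^2}=\frac1{18n_s}.
\]
\end{IEEEproof}

The decoder adds independent Gaussian noise of very small variance and obtains $W_i=p_{\vec\beta}(Y_i)+\tilde N_i$. By $L^1$ continuity, this variance can be chosen so that the density $\tilde f$ of $\tilde N_i$ satisfies $\tilde h(\sqrt\Delta)\ge1/(20n_s)$.

The density $\tilde f$ is positive, analytic and log-concave, so $-\tilde f'/\tilde f$ is strictly increasing. For any finite vector $\vec u$, the function $\mu\mapsto\prod_i\tilde f(u_i-\mu)$ therefore has a unique maximizer $\hat\mu(\vec u)$. It is translation equivariant and nondecreasing in each $u_i$, and hence continuous.

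If $\hat\mu\ge t>0$, the likelihood at $t$ is at least the likelihood at $0$. For $q$ independent noise samples, Markov's inequality for the square root of the likelihood ratio thus gives $\Prob[|\hat\mu|\ge t]\le2e^{-q\tilde b(t)}$. Since $\tilde b\ge\tilde h/2$ and $\tilde b$ is convex,
\begin{equation}\label{eq:loc}
\Prob\big[|\hat\mu|\ge u\sqrt\Delta\big]\le2e^{-qu/(40n_s)},\qquad u\ge1 .
\end{equation}

It remains to pass from location to regression. Say that nonempty groups $\set I_1,\dots,\set I_k\subset\{1,\dots,m\}$ have margin $\omega>0$ if, for every $\vec\alpha\ne0$, there is a group on which the values $p_{\vec\alpha}(Y_i)$ have the same sign and modulus at least $\omega|\vec\alpha|$. Let $\theta=\min_j|\set I_j|/m$. Using only $\vec Y$, the decoder chooses groups that maximize $\omega\theta$.

We have $\omega\theta\ge c$ except with probability $Ce^{-cm}$. Indeed, take distinct points $y_1,\dots,y_k$ in the support of $P_Y$. The map $\vec\alpha\mapsto\max_j|p_{\vec\alpha}(y_j)|$ is a norm. The samples in small fixed neighborhoods of the $y_j$ therefore form groups with a fixed positive margin, and a Chernoff bound controls their sizes.

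The decoder outputs a minimizer $\hat{\vec\beta}$, over $|\vec\alpha|\le A$, of
\[
\Gamma(\vec\alpha)=\max_{j\le k}\big|\hat\mu\big((W_i-p_{\vec\alpha}(Y_i))_{i\in\set I_j}\big)\big| .
\]
If some step cannot be carried out, it outputs $0$. Monotonicity and equivariance give $\Gamma(\vec\alpha)\ge\omega|\vec\alpha-\vec\beta|-\Gamma(\vec\beta)$, so $|\hat{\vec\beta}-\vec\beta|\le2\Gamma(\vec\beta)/\omega$. By~\eqref{eq:loc}, $\E[\Gamma(\vec\beta)^2|\vec Y]\le C\Delta/\theta^2$. The error is at most $2A$ on the exceptional events, and so
\[
\E[G]-1\le C\,\E|\hat{\vec\beta}-\vec\beta|^2\le C\Delta+CA^2e^{-cm}.
\]
Since $A\le2^{\sqrt n}$, the last term is at most $\Delta$ for $n\ge n_0$, by~\eqref{eq:range}. This proves~\eqref{eq:upper}.

\subsection{Comparison with regression from uncompressed data}
The Fisher information of $f$ for location is $I(f)=4\sup_{s>0}h(s)/s^2$. It is finite exactly when $\sqrt f$ has a square-integrable weak derivative.

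\begin{corollary}\label{cor:fisher}
Fix $f$ and $0<R<\infty$, and assume (C1) or (C2). If $I(f)<\infty$, then $\delta(n,R)\asymp\delta(n,\infty)\asymp\sigma^2/n$. If $I(f)=\infty$, then $\delta(n,R)/\delta(n,\infty)\to\infty$.
\end{corollary}
\begin{IEEEproof}
By Theorem~\ref{thm:main}, it suffices to consider $\Delta$. If $I(f)<\infty$, then $\Delta(n,\infty)\ge4/(nI(f))$, and~\eqref{eq:range} concludes.

If $I(f)=\infty$, then $n\Delta(n,\infty)\to0$, because each fixed $s$ is eventually feasible. Let $s_n$ attain $\Delta(n,R)$. It is also feasible for $R=\infty$, and $g\le2n$. Hence
\[
\frac{\Delta(n,R)}{\Delta(n,\infty)}\ge\max\Big\{\frac{\log(2/s_n)}R,\ \frac{s_n^2}{2n\Delta(n,\infty)}\Big\}.
\]
The first term diverges along subsequences where $s_n\to0$. The second diverges along subsequences where $s_n$ stays away from $0$.
\end{IEEEproof}

\section{Rate-Loss converse bound}\label{sec:converse}

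We use Le Cam's two-point method~\cite{lecam}, with two polynomials that differ only in their intercept. As in~\cite{barnes}, the information in the message is measured by conditional expectations of a score. We first reduce the problem to one sample. We then show that large values of the score are useful only when the sample is described finely.

\subsection{Reduction to one sample}
The following lemma combines auxiliary variables of Wyner--Ziv type~\cite{wz} with resampling in the manner of Efron and Stein~\cite{es}.

\begin{lemma}\label{lem:single}
Let $(X_i,Y_i)_{i\le n}$ be i.i.d., and let $\psi_i=\psi(X_i,Y_i)$ be centered and square integrable. Let $M$ be a function of $\vec X$ with at most $2^{nR}$ values, and let $T=T(M,\vec Y)\in[0,1]$. Given all the data, draw $Y_i'$ from $P_{Y|X=X_i}$, and put $U_i=(M,Y_1^{i-1},X_{i+1}^n)$. Then $U_i,Y_i,Y_i'$ are independent given $X_i$, and
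\begin{gather}
\sum_iI(U_i;X_i|Y_i')\le nR,\label{eq:rate}\\
\begin{split}
\Big(\sum_i\E[T\psi_i]\Big)^2\le{}&n\big\|\E[\psi_1|X_1]\big\|^2\\
&+2\sum_i\big\|\E[\psi_i|U_i,Y_i,Y_i']\big\|^2 .
\end{split}\label{eq:single}
\end{gather}
\end{lemma}
\begin{IEEEproof}
The variable $U_i$ is a function of $X_i$ and of the other pairs, which gives the conditional independence. Independence of the pairs also gives
\begin{align*}
I(U_i;X_i|Y_i')&=I(U_i;X_i|Y_i)=I(M;X_i|Y_1^i,X_{i+1}^n)\\
&=I(M;X_i|\vec Y,X_{i+1}^n).
\end{align*}
These terms sum to $I(M;\vec X|\vec Y)\le nR$.

Consider the martingale $T_i=\E[T|\vec X,Y_1^i]$, $0\le i\le n$. Integrating out $Y_{i+1}^n$ involves only $X_{i+1}^n$. Hence $T_i=\varphi_i(U_i,Y_i)$ for some function $\varphi_i$, and $T_{i-1}=\E[\varphi_i(U_i,Y_i')|\vec X,\vec Y]$. The variable $B_i=\varphi_i(U_i,Y_i)-\varphi_i(U_i,Y_i')$ therefore satisfies
\[
\E[B_i\psi_i]=\E[(T_i-T_{i-1})\psi_i],\quad\|B_i\|^2=2\|T_i-T_{i-1}\|^2 .
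\]
With $\bar\psi_i=\E[\psi_i|X_i]$, we also have $\E[T_{i-1}\psi_i]=\E[T_{i-1}\bar\psi_i]=\E[T_0\bar\psi_i]$. Thus
\[
\E[T\psi_i]=\E[T_0\bar\psi_i]+\E\big[B_i\,\E[\psi_i|U_i,Y_i,Y_i']\big].
\]
The $\bar\psi_i$ are independent and centered, and $\|T_0\|^2+\sum_i\|T_i-T_{i-1}\|^2=\|T\|^2\le1$. Summing over $i$ and applying the Cauchy--Schwarz inequality gives~\eqref{eq:single}.
\end{IEEEproof}

\subsection{Two inequalities for log-concave noise}
Fix a shift $0<d\le1$. With the convention $0/0=0$, define
\begin{gather*}
F(z)=f(z)+f(z-d),\qquad r(z)=\frac{f(z-d)-f(z)}{F(z)},\\
K(\lambda)=\int\min\{r(z)^2,\lambda^2\}F(z)\,dz .
\end{gather*}
By log-concavity, $r$ is nondecreasing on $\{F>0\}$. Also, $K(\lambda)\le2\lambda^2$, and $K(\lambda)=K(1)$ for $\lambda\ge1$.

\begin{lemma}\label{lem:K}
For $d\le w\le1$, we have $K(d/w)\le C(d/w)^2h(w)$.
\end{lemma}
\begin{IEEEproof}
Let $\lambda=d/w$ and $q=\lfloor1/\lambda\rfloor\ge1/(2\lambda)$. Where $r(z)<0$, we have $F(z)\le2f(z)$ and $f(z-d)\le e^{-|r(z)|}f(z)$. Log-concavity gives $f(z-qd)\le e^{-q|r(z)|}f(z)$, and so
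\[
\Big(\sqrt{f(z)}-\sqrt{f(z-qd)}\Big)^2\ge cF(z)\min\Big\{1,\frac{r(z)^2}{\lambda^2}\Big\}.
\]
Where $r(z)>0$, the same argument compares $f(z-d)$ with $f(z-d+qd)$. Integrating and using $h(qd)\le h(w)$ concludes.
\end{IEEEproof}

The second inequality says that convolution with a bounded density hides a steep flank of $f$.

\begin{lemma}\label{lem:flank}
Let $d<w\le a^2/2$, $\lambda=d/w$ and $\ell\ge1$. Let $\set E$ be the intersection of $[-\ell,\ell]$ with either $\{r<-\lambda\}$ or $\{r>\lambda\}$. Let $\nu:\mathbb R\to[0,L]$ be measurable, let $x_0\in\mathbb R$, and suppose that $v=\int(1+(x-x_0)^2)\nu(x)dx$ is finite. Then
\begin{equation}\label{eq:flank}
\int\frac{\big(\int_{\set E}F(z)\nu(y+z)dz\big)^2}{\int_{-\ell}^{\ell}F(z)\nu(y+z)dz}\,dy\le C\,\frac{K(\lambda)}{\lambda^2}\sqrt{Lwv}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
We treat $\{r<-\lambda\}$. The only property of $[-\ell,\ell]$ that we use is that it is an interval containing $a$, so the other case follows by the reflection $z\mapsto d-z$. Assume $\set E\ne\emptyset$, and put
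\[
z_0=\sup\{z:r(z)<-\lambda\},\quad Q=\int_{-\infty}^{z_0}F,\quad H=\sup_{z<z_0}f(z).
\]
Then $Q\le K(\lambda)/\lambda^2$.

For $z<z_0$ we have $f(z)-f(z-d)\ge\lambda F(z)$. Integrating shows that $z_0$ is finite and that $\lambda Q\le dH$. The same inequality gives $F(z-d)\le(1-\lambda)F(z)$ for $z<z_0$, so the mass of $F$ to the left of $z_0-jd$ is at most $(1-\lambda)^jQ$. Consequently,
\begin{equation}\label{eq:Q}
Q\le wH,\qquad\int_{-\infty}^{z_0}(z_0-z)F(z)\,dz\le wQ .
\end{equation}
Since $Q\le w<a^2\le\int_{-a}^0f$, we have $z_0<0$. Unimodality then gives $f\ge\min\{H,a\}\ge aH$ on $[z_0,z_0+a]$, and this interval lies in $[-\ell,\ell]$.

Suppose first that $\nu$ is supported in an interval of length $a$ and has mass $\nu_0$. Let $\Phi(x)=\int_x^\infty\nu$. Let $\pi(y)\in[0,1]$ be the ratio of the two inner integrals in~\eqref{eq:flank}, without the square. The left side of~\eqref{eq:flank} equals
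\begin{equation}\label{eq:pi}
\int_{\set E}F(z)\int\nu(x)\pi(x-z)\,dx\,dz .
\end{equation}
Take $z\in\set E$ and $x$ in the support of $\nu$, and put $\zeta=z_0-z\ge0$. The numerator of $\pi(x-z)$ is at most $LQ\le LwH$. Its denominator is at least
\[
aH\int_{x+\zeta}^{x+\zeta+a}\nu=aH\Phi(x+\zeta)\ge aH(\Phi(x)-L\zeta)_+ .
\]
The change of variable $u=\Phi(x)$ and the bound $\min\{1,t\}\le\sqrt t$ give
\begin{align*}
\int\nu(x)\pi(x-z)dx&\le\int_0^{\nu_0}\min\Big\{1,\frac{Lw}{a(u-L\zeta)_+}\Big\}du\\
&\le\sqrt{\nu_0L\zeta}+2\sqrt{\nu_0Lw/a}.
\end{align*}
By~\eqref{eq:Q} and the Cauchy--Schwarz inequality, \eqref{eq:pi} is at most $CQ\sqrt{\nu_0Lw}$.

In general, split $\nu$ over the intervals $x_0+[ja,(j+1)a)$, $j\in\mathbb Z$, with masses $\nu_j$. The left side of~\eqref{eq:flank} is subadditive in $\nu$, because $(x,y)\mapsto x^2/y$ is convex and homogeneous. Finally, $\sum_j\sqrt{\nu_j}\le C(\sum_j(1+j^2)\nu_j)^{1/2}\le C\sqrt v$.
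\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:main}: Converse}
Let $d=\varepsilon\sqrt\Delta$, with $\varepsilon\in(0,1)$ chosen below. Consider the polynomials $p_0(y)=Ay/2$ and $p_1(y)=Ay/2+d$, which are both in the range. Let $P_0$ and $P_1$ be the corresponding laws of $(X,Y)$. It suffices to show that every test $T$ based on the decoder's data satisfies
\begin{equation}\label{eq:goal}
|\E_1[T]-\E_0[T]|\le\tfrac12 .
\end{equation}
Indeed, let $T$ select the polynomial closer to $p_{\hat{\vec\beta}}$ in $L^2(P_Y)$. By~\eqref{eq:goal}, it errs with probability at least $1/4$ under one hypothesis. An error implies $G-1\ge d^2/4$, so $\delta\ge d^2/16$. To prove~\eqref{eq:goal}, we may condition on the shared randomness and treat the code as deterministic.

We first record what the choice of $d$ implies. By~\eqref{eq:Delta}, $g(w)\le\max\{1,w^2/\Delta\}$ for $w\le1$. For $w\le\sqrt\Delta$, \eqref{eq:growth} and the monotonicity of $n_w$ then give $g(w)\le2w/\sqrt\Delta$. Hence
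\begin{equation}\label{eq:g}
(d/w)^2g(w)\le2\varepsilon,\qquad d\le w\le1 .
\end{equation}
If $R=\infty$, the left side of~\eqref{eq:goal} is at most $\sqrt{nh(d)}\le\sqrt{2\varepsilon}$, and $\varepsilon=1/8$ suffices. Assume now that $R<\infty$. Lemma~\ref{lem:K} and~\eqref{eq:g} give
\begin{equation}\label{eq:key}
nK(Ld)\le C\varepsilon\Big(1+\frac{\log(2L)}R\Big),\qquad L\ge1 .
\end{equation}

For $0<t<1$, let the samples be i.i.d.\ with law $P_t=(1-t)P_0+tP_1$, and put $\tau=\min\{t,1-t\}$. Write $X=S+Z$, where $S=AY/2$ has density $\gamma$. The variable $Z$ is independent of $S$, with density $f_t(z)=(1-t)f(z)+tf(z-d)$. Note that $\tau F\le f_t\le\min\{F,1\}$. Differentiating the product measure gives
\begin{equation}\label{eq:derivative}
\frac{\partial}{\partial t}\E_t[T]=\sum_i\E_t[T\psi_i],\qquad\psi=\frac{r(Z)F(Z)}{f_t(Z)} .
\end{equation}
We apply Lemma~\ref{lem:single} under $P_t$, and split the score as $\psi=\psi^{(0)}+\psi^{(1)}+\psi^{(2)}$.

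\emph{1) Samples whose noise is not hidden.}
Let $\ell=3\log n$ under (C1), and $\ell=\ell_0$ under (C2). Let $\gamma_+(x)$ and $\gamma_-(x)$ be the supremum and infimum of $\gamma$ on $[x-\ell,x+\ell]$. Put $\eta(x)=\int_{|z|>\ell}\gamma(x-z)F(z)dz$ and
\[
\set G=\{x:\ \gamma_-(x)>0,\ \gamma_+(x)\le2\gamma_-(x),\ \eta(x)\le\gamma_-(x)\}.
\]
On $\set G$, the density of $X$ lies between $\gamma_-/2$ and $3\gamma_-$. The conditional density of $Z$ therefore satisfies
\begin{equation}\label{eq:blind}
\tfrac13f_t(z)\le f_{Z|X}(z|x)\le4f_t(z),\quad x\in\set G,\ |z|\le\ell .
\end{equation}
Let $\set H$ be the event $\{X\in\set G,\ |Z|\le\ell\}$, and let $\psi^{(0)}=\psi\mathbf 1_{\set H^c}$.

Under (C2), $\eta=0$ and $\gamma_+\le e^{2/3}\gamma_-$, so $\psi^{(0)}=0$. Under (C1), let $\mathcal V$ be the total variation of the density of $Y$. Outside $\set G$ we have $\gamma_+\le2(\gamma_+-\gamma_-)+2\eta$. Moreover, $\int(\gamma_+-\gamma_-)\le4\ell\mathcal V/A$, and $\int\eta=\int_{|z|>\ell}F\le n^{-3}$ for large $n$. Thus $\Prob[S+z\notin\set G]\le8\ell\mathcal V/A+2n^{-3}$ whenever $|z|\le\ell$. Since $\psi^2f_t\le r^2F/\tau$,
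\begin{equation}\label{eq:part0}
\tau n\|\psi^{(0)}\|^2\le nK(1)\Big(\frac{8\ell\mathcal V}A+\frac2{n^3}\Big)+\frac1{n^2}=o(1).
\end{equation}
The last step uses $nK(1)\le C(\log n)/\bar R$, which follows from~\eqref{eq:key} and~\eqref{eq:range}. The $o(1)$ term is uniform in $f$, $t$, $\varepsilon$ and $R\ge R_0$.

By~\eqref{eq:blind} and~\eqref{eq:tv}, $|\E[\psi\mathbf 1_{\set H}|X]|\le8d$. Therefore
\begin{equation}\label{eq:marginal}
\tau n\big\|\E[\psi|X]\big\|^2\le Cnd^2+o(1).
\end{equation}

\emph{2) Scores that are small relative to the description.}
Let $\rho_i$ be the density of $P_{X_i|U_i,Y_i'}$ with respect to $P_{X_i|Y_i'}$, evaluated at $X_i$. Then $\E[\log\rho_i]=I(U_i;X_i|Y_i')$. Fix an absolute integer $j_0$ such that $2^{-j_0}\le a^2/2$ and $\rho_*=2^{j_0/2}\ge e^2$. Let $\psi_i^{(1)}$ be $\psi_i$ restricted to the event
\[
\set H_i\cap\big\{|r(Z_i)|\le d\max\{\rho_i,\rho_*\}^2\big\}.
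\]
The variable $\rho_i$ is a function of $(U_i,X_i,Y_i')$. Given this triple, $Z_i$ still has density $f_{Z|X}(\cdot|X_i)$. Hence~\eqref{eq:blind} gives
\[
\tau\|\psi_i^{(1)}\|^2\le4\,\E\big[K(d\max\{\rho_i,\rho_*\}^2)\big].
\]
The function $u\ln u-u+1$ is nonnegative, and it is at least $\frac12u\ln u$ for $u\ge e^2$. It follows that $\E[\mathbf 1_{\{\rho_i>\rho_*\}}\log\rho_i]\le2I(U_i;X_i|Y_i')$. We use $K(\lambda)\le2\lambda^2$ when $\rho_i\le\rho_*$, and~\eqref{eq:key} otherwise. Summing over $i$ with the rate constraint~\eqref{eq:rate} gives
\begin{equation}\label{eq:part1}
\tau\sum_i\|\psi_i^{(1)}\|^2\le C(nd^2+\varepsilon).
\end{equation}

\emph{3) The remaining scores.}
We drop the index $i$. If $\psi^{(2)}\ne0$, then $\set H$ occurs, and there is $j\ge j_0$ such that $2^jd<|r(Z)|\le2^{j+1}d$ and $\rho\le2^{(j+1)/2}$. For $j\ge j_0$ with $2^jd<1$, put $\lambda=2^jd$, $w=2^{-j}$, $L=2^{(j+1)/2}$ and
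\[
\xi_j^\pm=2\lambda\frac{F(Z)}{f_t(Z)}\,\mathbf 1_{\set H}\,\mathbf 1_{\{\pm r(Z)>\lambda,\ \rho\le L\}} .
\]
Then $|\psi^{(2)}|\le\sum_j(\xi_j^++\xi_j^-)$.

Condition on $(U,Y')$, and let $x_0=AY'/2$. The conditional density of $X$ is $\rho(x)f_t(x-x_0)$. Let $\nu$ be its restriction to $\{x\in\set G:\rho(x)\le L\}$, so that $\nu\le L$. By~\eqref{eq:blind}, the conditional density of $S$ at $y$ is at least
\[
\frac\tau3\int_{-\ell}^\ell F(z)\nu(y+z)\,dz .
\]
Again by~\eqref{eq:blind}, this density multiplied by $\E[\xi_j^\pm|U,Y',S=y]$ is at most $8\lambda\int_{\set E}F(z)\nu(y+z)dz$, with $\set E$ as in Lemma~\ref{lem:flank}. We apply that lemma and average over $(U,Y')$. Since $\E[v]\le1+\E[Z^2]\le3$, we obtain
\[
\tau\big\|\E[\xi_j^\pm|U,Y,Y']\big\|^2\le C2^{-j/4}K(2^jd).
\]
Minkowski's inequality now gives
\begin{equation}\label{eq:part2}
\tau\sum_i\big\|\E[\psi_i^{(2)}|U_i,Y_i,Y_i']\big\|^2\le C\Omega^2,
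\end{equation}
where $\Omega=\sum_{j\ge0}2^{-j/8}\sqrt{nK(2^jd)}$.

To conclude, insert \eqref{eq:part0}--\eqref{eq:part2} into~\eqref{eq:single}, using that conditional expectation is a contraction in $L^2$. Then integrate~\eqref{eq:derivative} over $t$. Since $\tau^{-1/2}$ is integrable,
\begin{equation}\label{eq:final}
|\E_1[T]-\E_0[T]|\le C\big(\sqrt\varepsilon+\sqrt n\,d+\Omega\big)+o(1).
\end{equation}
By~\eqref{eq:range} and~\eqref{eq:key}, both $nd^2$ and $\Omega^2$ are at most $C\varepsilon/\bar R$. Taking $\varepsilon=c\bar R$ with a small absolute $c$ proves~\eqref{eq:goal}, and hence~\eqref{eq:lower}.

Finally, suppose that $n\Delta\to0$. Then $nd^2\to0$, and each term of $\Omega$ tends to $0$ because $K(\lambda)\le2\lambda^2$. By~\eqref{eq:key} and dominated convergence, $\Omega\to0$. In this case~\eqref{eq:final} allows $\varepsilon$ to be an absolute constant, which completes the proof.

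\section{Examples}\label{sec:examples}
Let $N$ be a centered and scaled $\mathrm{Gamma}(\alpha)$ or $\mathrm{Beta}(\alpha,\alpha)$ variable, with $\alpha\ge1$. The value $\alpha=1$ gives exponential and uniform noise. At distance $z$ from an endpoint of the support, the density behaves as $z^{\alpha-1}$. Separating the points within $2s$ of an endpoint from the others gives the classical estimate~\cite{ih}
\[
h(s)\asymp s^\alpha+s^2\int_s^1z^{\alpha-3}dz .
\]

Let $R_0\le R\le\log n$. For $\alpha<2$ we have $h(s)\asymp s^\alpha$. The minimum in~\eqref{eq:Delta} is then attained, up to a constant, at the smallest feasible $s$, for which $s^\alpha\asymp\log n/(nR)$. For $\alpha=2$ we have $h(s)\asymp s^2\log(2/s)$, so $g(s)/s^2\asymp n\min\{R,\log(2/s)\}$. For $\alpha>2$ the Fisher information is finite. Table~\ref{tab:rates} collects the resulting orders. Its constants depend on $\alpha$, $k$, $P_Y$ and $R_0$. In the first row they do not depend on $R_0$ once $n$ is large.

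\begin{table}[t]
\centering
\caption{Order of $\delta(n,R)/\sigma^2$ under (C1) or (C2)}
\label{tab:rates}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{lcc}
\hline
Noise & $R_0\le R\le\log n$ & $R=\infty$\\
\hline
$1\le\alpha<2$ & $\big(\frac{\log n}{nR}\big)^{2/\alpha}$ & $n^{-2/\alpha}$\\
$\alpha=2$ & $\frac1{nR}$ & $\frac1{n\log n}$\\
$\alpha>2$, Gaussian, Laplace & $\frac1n$ & $\frac1n$\\
\hline
\end{tabular}
\end{table}

For $\alpha\le2$, a rate of order $\log n$ is thus necessary and sufficient for the uncompressed speed. For uniform noise at a fixed rate, the scheme keeps a fraction of order $R/\log n$ of the samples. Its excess loss is nevertheless smaller than that of least squares by a factor of order at least $n/(\log n)^2$.

\section{Conclusion}
This paper extended the positive-rate achievability theorem of~\cite{wei} to all log-concave noise distributions, and determined the order of the minimax excess loss under (C1) or (C2). Compression at a fixed rate costs a bounded factor exactly when the Fisher information of the noise is finite. The bounds do not identify the leading constants or the behavior at vanishing rates. The converse also leaves open the case of a fixed coefficient range with compactly supported covariates, where extreme responses reveal part of the noise to the encoder.

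\begin{thebibliography}{99}
\bibitem{raginsky} M. Raginsky, ``Learning from compressed observations,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2007.
\bibitem{wei} J. Wei, P. Mary, and E. Dupraz, ``Rate-loss regions for polynomial regression with side information,'' arXiv:2407.06591, 2024.
\bibitem{wei2} J. Wei, E. Dupraz, and P. Mary, ``Distributed source coding for parametric and non-parametric regression,'' arXiv:2404.18688, 2024.
\bibitem{zhang} Z. Zhang and T. Berger, ``Estimation via compressed information,'' \emph{IEEE Trans. Inf. Theory}, vol. 34, no. 2, 1988.
\bibitem{ahlswede} R. Ahlswede and M. V. Burnashev, ``On minimax estimation in the presence of side information about remote data,'' \emph{Ann. Statist.}, vol. 18, no. 1, 1990.
\bibitem{han} T. S. Han and S. Amari, ``Parameter estimation with multiterminal data compression,'' \emph{IEEE Trans. Inf. Theory}, vol. 41, no. 6, 1995.
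\bibitem{hadar} U. Hadar and O. Shayevitz, ``Distributed estimation of Gaussian correlations,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, no. 9, 2019.
\bibitem{hlps} U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz, ``Communication complexity of estimating correlations,'' in \emph{Proc. ACM STOC}, 2019.
\bibitem{ih} I. A. Ibragimov and R. Z. Has'minskii, \emph{Statistical Estimation: Asymptotic Theory}. Springer, 1981.
\bibitem{smith} R. L. Smith, ``Nonregular regression,'' \emph{Biometrika}, vol. 81, no. 1, 1994.
\bibitem{lecam} L. Le Cam, ``Convergence of estimates under dimensionality restrictions,'' \emph{Ann. Statist.}, vol. 1, no. 1, 1973.
\bibitem{donoho} D. L. Donoho and R. C. Liu, ``Geometrizing rates of convergence, II,'' \emph{Ann. Statist.}, vol. 19, no. 2, 1991.
\bibitem{gupta} S. Gupta, J. C. H. Lee, E. Price, and P. Valiant, ``Finite-sample maximum likelihood estimation of location,'' in \emph{Proc. NeurIPS}, 2022.
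\bibitem{vempaty} A. Vempaty and L. R. Varshney, ``The non-regular CEO problem,'' arXiv:1408.0573, 2014.
\bibitem{prekopa} A. Pr\'ekopa, ``On logarithmic concave measures and functions,'' \emph{Acta Sci. Math. (Szeged)}, vol. 34, 1973.
\bibitem{lv} L. Lov\'asz and S. Vempala, ``The geometry of logconcave functions and sampling algorithms,'' \emph{Random Struct. Algorithms}, vol. 30, no. 3, 2007.
\bibitem{sw} D. Slepian and J. K. Wolf, ``Noiseless coding of correlated information sources,'' \emph{IEEE Trans. Inf. Theory}, vol. 19, no. 4, 1973.
\bibitem{ziv} J. Ziv, ``On universal quantization,'' \emph{IEEE Trans. Inf. Theory}, vol. 31, no. 3, 1985.
\bibitem{barnes} L. P. Barnes, Y. Han, and A. \"Ozg\"ur, ``Lower bounds for learning distributions under communication constraints via Fisher information,'' \emph{J. Mach. Learn. Res.}, vol. 21, 2020.
\bibitem{wz} A. D. Wyner and J. Ziv, ``The rate-distortion function for source coding with side information at the decoder,'' \emph{IEEE Trans. Inf. Theory}, vol. 22, no. 1, 1976.
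\bibitem{es} B. Efron and C. Stein, ``The jackknife estimate of variance,'' \emph{Ann. Statist.}, vol. 9, no. 3, 1981.
\end{thebibliography}

\end{document}
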